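# With Few Germinators, Stealth Before Spread Is Asymptotically Optimal for Open-Loop Visibility-Aware Malware

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field malware model of Eshghi, Sarkar and Venkatesh, the attacker's germinator nodes should release the self-spreading variant first and the silent variant afterwards. We ask what they should do in the underlying stochastic network of $N$ nodes when there are only $m=o(N)$ of them. We consider open-loop policies without halting, under mild conditions on the concave efficacy and convex visibility functions. We show that a single threshold in the *opposite* order is asymptotically optimal for every sequence of horizons. The mean-field order can fail completely. Suppose that $m$ is fixed, that a takeover by the spreading variant has negative net value, and that the horizon is a fixed multiple, greater than one, of the takeover time. Then the best damage achievable in the mean-field order tends to zero, while the optimum tends to an explicit positive constant. The proofs rest on an exact single-crossing theorem for birth chains, which also bounds from below the probability that the malware overspreads.

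## I. Introduction

Malware that must stay hidden faces a conflict, because the copies that spread are the copies a defender can see. Eshghi, Sarkar and Venkatesh [1] captured this in their SGZP model, where the attacker mixes a visible, self-spreading variant with an invisible one that does not spread. They proved that in the mean-field limit every optimal policy has a single threshold, with spread first and stealth afterwards.

The attacker in this model may control very few nodes: the finite-network experiment in [1] gives her five. The mean-field limit, however, sends this number to infinity. It also lets her postpone an outbreak by seeding an arbitrarily small fraction of the network at time $0$, whereas in a finite network she cannot seed less than one node. We therefore ask: *what is the optimal policy when the network is large but the attacker's nodes are few?* The answer tells a defender when visible traffic should be expected and how often an attack must expose itself.

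### A. Problem Description

There are four kinds of nodes, as in [1]:

1. *Germinators* are the $m$ nodes that belong to the attacker.
2. *Susceptibles* are uninfected. Initially all $N$ other nodes are susceptible.
3. *Zombies* do damage, are visible, and turn the susceptibles they meet into zombies.
4. *Passives* do damage, are invisible, and infect no one.

A schedule fixed in advance tells the germinators which variant to pass on at each time. We call a policy *forward* if it creates zombies up to a threshold and passives afterwards, as in [1]. We call it *reversed* if it creates passives first and zombies afterwards. We allow adaptive defense, but not the halting mechanism of [1].

### B. Results

Under the assumptions of §III, reversed policies are asymptotically optimal whenever $m=o(N)$, for any horizons $T$ (Theorem 2). Two regimes give more detail.

When $T=o(N/m)$ and a zombie takeover has negative net value, we find the optimal damage up to $o(1)$ and determine when forward policies attain it (Theorem 3). If also $m$ is fixed, $T=o(N/\log N)$, and the horizon is long enough for overspread to matter, every asymptotically optimal policy must withhold zombies until a specified time.

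When $T$ is of order $N/m$, both variants can reach a positive fraction of the network. What forward policies can achieve then depends on the limit of $(m/N)\log N$ (Theorem 4).

Finally, for fixed $m$ and $T=o(N)$, we bound from below the probability of overspread, and the bound is sharp on long enough horizons (Corollary 1).

## II. Literature Review

The closest work is [1], which followed mean-field studies of single-variant attacks such as [2]. Stealth has also been studied through self-deletion timers [3] and the placement of monitors [4]. Mean-field solutions are justified for finite networks by the limit theorems of Kurtz [5] and of Gast, Gaujal and Le Boudec [6]. Those theorems concern a fixed horizon, on which $o(N)$ germinators have no macroscopic effect. That deterministic models can mislead by relying on a fraction of an individual is Mollison's "atto-fox" objection [7].

An epidemic started by a few individuals follows its deterministic curve after a random delay set by a branching process. This description goes back to Kendall and Whittle, and general theorems are given in [8], [9]. We use the same idea, and prove a version that holds uniformly over controls and also covers the accumulated damage. The negative binomial and gamma laws for birth processes with immigration are classical; see [10].

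Our comparison of distributions has relatives in the ordering of gamma convolutions [11]. When the parameter $\theta$ below equals $1$, its limiting form can also be read from Steutel's representation of mixtures of exponentials [12]. We are not aware of an earlier statement of Theorem 1, or of the reversal that it implies.

## III. System Model and Objective Formulation

### A. The stochastic SGZP model

Let $S,Z,P$ be the fractions of the $N$ non-germinators that are susceptibles, zombies and passives. Put $X=NZ$, and start from $Z=P=0$. Each germinator meets each susceptible at rate $\beta(Z)/N$. Each zombie does so at rate $\gamma\beta(Z)/N$, where $\gamma>0$.

The function $\beta$ is positive, nonincreasing and Lipschitz on $[0,1]$. This includes constant rates, and the sigmoid and strictly positive affine defenses of [1]. We choose the time unit so that $\gamma\beta(0)=1$, and write
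$$b=\beta/\beta(0),\qquad \theta=m/\gamma,\qquad \varepsilon=\theta/N,\qquad c(t)=b(Z(t))\,S(t).$$
Since $m\ge1$, we have $\theta\ge1/\gamma$.

A *policy* is a pair $u=(u_Z,u_P)$ of deterministic, measurable, nonnegative functions on $[0,T]$ with $u_Z+u_P\le1$. The transitions are
$$X\to X+1\ \text{ at rate } c\,(\theta u_Z+X),\qquad NP\to NP+1\ \text{ at rate } c\,\theta u_P. \tag{1}$$
The drift of (1) is the no-halting system of [1] with $G=m/N$. Germinators that follow different schedules are covered by averaging their controls.

### B. Key observation

A birth chain can be slowed by throttling it, or simply by starting it late. If the throttle acts more strongly on lower states, starting late gives the more predictable outcome.

**Theorem 1.** *Let $B$ and $X$ be pure birth chains started at $0$. Suppose that $B$ leaves state $k$ at a constant rate $q_k>0$ and $X$ leaves it at rate $r_k(t)q_k$, where the $r_k$ are measurable and $0\le r_0\le r_1\le\dots\le1$. For every $T$ and every level $j$ there is $\alpha\in[0,T]$ such that*
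$$\begin{aligned}\Pr(X(T)\le k)&\ge\Pr(B(\alpha)\le k)&&\text{for }k\le j,\\ \Pr(X(T)\le k)&\le\Pr(B(\alpha)\le k)&&\text{for }k\ge j.\end{aligned}\tag{2}$$
*The same holds, for $j,k<N$, if both chains are absorbed at $N$.*

*Proof.* Put $F_k(t)=\Pr(X(t)\le k)$ and $H_k(t)=\Pr(B(t)\le k)$, with $F_{-1}=H_{-1}=0$. Then
$$F_k'=-r_kq_k(F_k-F_{k-1}),\qquad H_k'=-q_k(H_k-H_{k-1}).$$
Each $H_k$ is a decreasing bijection from $[0,\infty)$ to $(0,1]$, so we may define $\alpha_k=H_k^{-1}\circ F_k$. It suffices to prove $\alpha_0(t)\le\alpha_1(t)\le\dots\le t$ and take $\alpha=\alpha_j(T)$.

The function $F_k$ depends continuously on $r_0,\dots,r_k$ in $L^1$. By mollifying and mixing with the constant $1$, we may thus assume that the $r_k$ are continuous and positive. Then $\alpha_k$ is continuous, vanishes at $0$, and is positive and differentiable for $t>0$.

We show by induction that $\alpha_k'\le r_k$, obtaining the ordering along the way. Clearly $\alpha_0'=r_0$. Suppose that $\alpha_{k-1}'\le r_{k-1}$, and let $\Delta=H_k(\alpha_{k-1})-F_k$. Since $H_k(\alpha_{k-1})\ge H_{k-1}(\alpha_{k-1})=F_{k-1}$ and $r_{k-1}\le r_k$,
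$$\Delta'=-q_k\big(H_k(\alpha_{k-1})-F_{k-1}\big)\alpha_{k-1}'+r_kq_k(F_k-F_{k-1})\ge-r_kq_k\Delta .$$
As $\Delta(0)=0$, we get $\Delta\ge0$, which means $\alpha_{k-1}\le\alpha_k$. Hence $H_{k-1}(\alpha_{k-1})\ge H_{k-1}(\alpha_k)$, and
$$\alpha_k'=r_k\,\frac{F_k-H_{k-1}(\alpha_{k-1})}{F_k-H_{k-1}(\alpha_k)}\le r_k .$$
This completes the induction, and $r_k\le1$ gives $\alpha_k(t)\le t$. ∎

When $u_P\equiv0$, the theorem applies directly to (1), with
$$q_k=b(k/N)(1-k/N)(\theta+k),\qquad r_k=\frac{\theta u_Z+k}{\theta+k}.$$
So for every $N$, every such policy and every target level, some delayed start at full rate makes each shortfall and each overshoot at time $T$ no more likely.

### C. Utility function

The attacker maximizes the expected damage
$$J(u)=\mathbb E\int_0^T\big(f(Z+P)-g(Z)\big)\,dt. \tag{3}$$
The efficacy $f$ and visibility $g$ are continuous on $[0,1]$ and vanish at $0$. The function $f$ is concave and increasing, and $g$ is convex and nondecreasing. Writing $h=f-g$, we also assume that:

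- $\int_0^1f(z)\,dz/z<\infty$, which holds for $f(z)=z^p$ with $0<p\le1$;
- $h$ is positive somewhere;
- $h(1)\ne0$.

The function $f$ is subadditive and $f(z)/z$ is nonincreasing. Moreover,
$$|h|\le Cf,\qquad f(y)\log(1/y)\le2\int_y^{\sqrt y}f(z)\,\frac{dz}z\to0\quad(y\to0). \tag{4}$$

Let $P^\circ$ and $J^P$ be the process and damage of *Always Passive* ($u_P\equiv1$). By (1), any policy can be coupled with it so that $P\le P^\circ$. Subadditivity then gives
$$J(u)\le J^P+\mathbb E\int_0^Th(Z)\,dt. \tag{5}$$
In particular, the excluded case $h\le0$ is trivial.

### D. Problem statement

A *forward* policy has $u_Z=1$ before some $t^*\in[0,T]$ and $u_P=1$ after it. A *reversed* policy has $u_P=1$ before $t^*$ and $u_Z=1$ after it. Both classes contain Always Passive and *Always Zombie* ($u_Z\equiv1$).

Let $J^*$, $J^F$ and $J^R$ be the suprema of $J$ over all, forward and reversed policies. We compare them as $N\to\infty$. The data $f,g,b,\gamma$ are fixed, while $m$, $T$ and the policies may depend on $N$. The condition $m=o(N)$ is the same as $\varepsilon\to0$.

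## IV. Structural Results

### A. Result for arbitrary horizons (proved in Appendix C)

**Theorem 2.** *Under the assumptions of §III, if $m=o(N)$, then for every sequence of horizons*
$$J^R\ge J^*-o(1+J^*).$$

### B. Results for short horizons (proved in §IV-D)

Define an increasing bijection $\zeta:[0,\infty]\to[0,1]$ and a function $\Phi$ by
$$\zeta^{-1}(z)=z\exp\int_0^z\Big(\frac1{b(y)(1-y)}-1\Big)\frac{dy}y,\qquad \Phi(w)=\int_0^wh(\zeta(x))\,\frac{dx}x. \tag{6}$$
Then $\zeta(w)\le w$ and $w\zeta'(w)=b(\zeta)\zeta(1-\zeta)$. Thus $t\mapsto\zeta(e^t)$ is the deterministic zombie outbreak, and $\Phi$ is the damage it accumulates. For constant $\beta$, we have $\zeta(w)=w/(1+w)$.

Suppose that $\theta\to\theta_\infty\in(0,\infty]$. Let $\Gamma$ be a gamma variable with mean $1$ and shape $\theta_\infty$, with $\Gamma=1$ if $\theta_\infty=\infty$. Set
$$K(a)=\mathbb E\,\Phi(a\Gamma).$$
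When $h(1)<0$, we show below that $K$ increases strictly from $K(0)=0$ up to a point $a^*$, and then decreases strictly. The point $a^*$ is the unique positive root of $\mathbb E\,h(\zeta(a\Gamma))=0$.

Finally, put
$$\hat T=\frac{1-e^{-\varepsilon T}}{\varepsilon},\qquad n_N=Ne^{-\hat T}.$$
Informally, $n_N$ is the number of zombies needed at time $0$ to produce an outbreak at time $T$.

**Theorem 3.** *Assume $h(1)<0$, $\varepsilon\to0$, $\varepsilon T\to0$, $\theta\to\theta_\infty$ and $\varepsilon(e^T-1)\to A\in[0,\infty]$.*

*(a) Both $J^*-J^P$ and $J^R-J^P$ converge to $K(\min\{a^*,A\})$. If $A\le a^*$, Always Zombie attains this limit.*

*(b) Let $A>a^*$ and $n_N\to n\in[0,\infty]$. If $n=\infty$, then $J^*-J^F\to0$. If $n<\infty$, then $\liminf(J^*-J^F)>0$. If $n=0$, then $J^F-J^P\to0$.*

*(c) Let $A>a^*$, let $m$ be fixed, and let $T=o(N/\log N)$. Put $t^*=T-\log(a^*/\varepsilon)$. Any policies with $J(u)-J^*\to0$ satisfy, for each fixed $L>0$,*
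$$\int_0^{t^*}u_Z\,dt+\int_{t^*}^{t^*+L}(1-u_Z)\,dt\to0 .$$

For instance, fix $m$ and take $T=\nu\log N$ with $\nu>1$. Then $J^P\le Tf(\varepsilon T)\to0$ by (4). Hence $J^F\to0$, while $J^R\to K(a^*)>0$.

Part (c) does not constrain the germinators long after $t^*$, when zombies far outnumber them. What it forces is an initial period essentially free of zombies, followed by their creation at full rate.

The same analysis limits how precisely any attacker can size an outbreak, whatever her utility.

**Corollary 1.** *Fix $m$, let $T=o(N)$, and put $Q(x)=\Pr(\Gamma>x)$. Let $0<z<z'<1$ and $0<p<1$. Any policies with $\liminf\Pr(Z(T)\ge z)\ge p$ satisfy*
$$\liminf\Pr(Z(T)>z')\ \ge\ Q\Big(\frac{\zeta^{-1}(z')}{\zeta^{-1}(z)}\,Q^{-1}(p)\Big).$$
*If $T-\log N\to\infty$, reversed policies attain equality.*

### C. Results for long horizons (proved in Appendix B)

**Theorem 4.** *Assume $\varepsilon\to0$, $\varepsilon T\to\ell\in(0,\infty)$ and $\varepsilon\log N\to\mu\in[0,\infty]$. Let*
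$$D(x)=\int_0^xf(1-e^{-y})\,dy+(\ell-x)\big(f(1)-g(e^{-x})\big).$$
*Then $\varepsilon J^*$ and $\varepsilon J^R$ converge to $\max_{[0,\ell]}D$, whereas*
$$\varepsilon J^F\to\max\{D(x):\ x\in[0,\ell],\ \text{and}\ x=\ell\ \text{or}\ 1-e^{-x}\le\mu\}.$$

In this regime the attacker makes a fraction $p=1-e^{-x}$ of the nodes passive and then lets zombies take the rest. A reversed policy can choose any $p$ reachable within the horizon. A forward policy can delay its outbreak that long only if, on the logarithmic scale, $N$ is at least $e^{\gamma p/G}$.

### D. Proof of Theorem 3 and Corollary 1

#### 1) Outline

We reduce the damage to a function of the final size of a linear birth process. Theorem 1 then shows that a gamma law is the best possible law for this size. Reversed policies produce that law, and it remains to see which other policies can.

#### 2) The linear process

Given a policy, let $\kappa(t)=\exp(-\varepsilon\int_0^tu_P)$. Let $Y$ be the birth chain started at $0$ with jump rate $\kappa\,(\theta u_Z+Y)$, and put $W=Y(T)/N$.

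Convergence in law, written $\Rightarrow$, is taken on the compact space $[0,\infty]$, so $W$ always has subsequential limits. Call a sequence of policies *tame* if $\mathbb EW$ is bounded and $u_Z$ vanishes before time $T-2\log N$.

**Lemma 1** (proved in Appendix A). *Let $\varepsilon\to0$, $\varepsilon T\to0$ and $W\Rightarrow W_\infty$.*

*(a) $Z(T)\Rightarrow\zeta(W_\infty)$.*

*(b) If $h(1)<0$ or the policies are tame, then $\limsup(J(u)-J^P)\le\mathbb E\Phi(W_\infty)$.*

*(c) If the policies are tame and $u_Z+u_P\equiv1$, then $J(u)-J^P\to\mathbb E\Phi(W_\infty)$.*

Put $v(t)=\exp(\int_t^T\kappa)-1$. Immigrants enter $Y$ at Poisson rate $\kappa\theta u_Z$. One that enters at time $t$ has, at time $T$, a family of geometric size with mean $1+v(t)$. Hence, for $0\le s\le1$,
$$-\log\mathbb E(1-s)^{Y(T)}=\theta\int_0^Tu_Z\,\frac{-s\,v'}{1+sv}\,dt. \tag{7}$$
If $u_Z$ is the indicator of $[t_1,t_2)$ and $v_i=v(t_i)$, this gives
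$$\mathbb E(1-s)^{Y(T)}=\Big(\frac{1+sv_2}{1+sv_1}\Big)^{\theta},\quad \mathbb EY(T)=\theta(v_1-v_2),\quad \operatorname{Var}Y(T)=(1+v_1+v_2)\,\mathbb EY(T). \tag{8}$$

Let $B$ be the birth chain with rates $\theta+k$. Then $\mathbb E(1-s)^{B(\alpha)}=(1+s(e^\alpha-1))^{-\theta}$. Taking $s=1-e^{-\lambda/N}$ shows that
$$\varepsilon(e^\alpha-1)\to a\in[0,\infty]\quad\text{implies}\quad B(\alpha)/N\Rightarrow a\Gamma. \tag{9}$$

#### 3) Comparison with the gamma law

Suppose $W\Rightarrow W_\infty$, and fix $\bar w\in(0,\infty)$. Apply Theorem 1 to $Y$ and $B$, with $r_k=\kappa(\theta u_Z+k)/(\theta+k)$ and $j=\lfloor\bar wN\rfloor$. Along a subsequence, $\varepsilon(e^\alpha-1)\to a\in[0,A]$. Passing to the limit in (2) at continuity points, and then using right-continuity, gives
$$\begin{aligned}\Pr(W_\infty\le w)&\ge\Pr(a\Gamma\le w)&&\text{for }w<\bar w,\\ \Pr(W_\infty>w)&\ge\Pr(a\Gamma>w)&&\text{for }w>\bar w.\end{aligned}\tag{10}$$

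Now let $h(1)<0$. By concavity, $h\circ\zeta$ is positive on some interval $(0,w_0)$ and negative beyond it. Also $\Phi(\infty)=-\infty$. For any random variable $U$ in $[0,\infty]$,
$$\Phi(w_0)-\mathbb E\Phi(U)=\int_0^{w_0}|\Phi'(w)|\Pr(U\le w)\,dw+\int_{w_0}^\infty|\Phi'(w)|\Pr(U>w)\,dw .$$
So (10) with $\bar w=w_0$ yields
$$\mathbb E\Phi(W_\infty)\le K(a). \tag{11}$$
If the two sides are finite and equal, then $W_\infty$ has the law of $a\Gamma$.

We next check the shape of $K$. If $\theta_\infty=\infty$, then $K=\Phi$ and $a^*=w_0$. Otherwise $aK'(a)=\mathbb Eh(\zeta(a\Gamma))$, which is a positive multiple of
$$\int_0^\infty h(\zeta(w))\,w^{\theta_\infty-1}e^{\theta_\infty(w_0-w)/a}\,dw .$$
For every $w\ne w_0$ the integrand decreases strictly in $a$. The integral tends to $+\infty$ as $a\to0$ and to $-\infty$ as $a\to\infty$. Thus $K'$ changes sign exactly once, from positive to negative.

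#### 4) Proof of (a)

Apply Lemma 1(b) and (11) to subsequences of policies with $J(u)\ge J^*-1/N$. This gives
$$\limsup(J^*-J^P)\le K(\min\{a^*,A\}).$$

Conversely, let $a_N\in[0,\varepsilon(e^T-1)]$ converge to some $a<\infty$. By continuity there is $t^*\in[0,T]$ with
$$\varepsilon\big(\exp(e^{-\varepsilon t^*}(T-t^*))-1\big)=a_N .$$
By (8) and (9), the reversed policy with this threshold has $\mathbb EW=a_N$ and $W\Rightarrow a\Gamma$. It is tame, since $T-t^*\le e^{\varepsilon T}\log(1+a_N\gamma N)$. Lemma 1(c) gives $J(u)-J^P\to K(a)$.

If $A>a^*$, take $a_N=a^*$. Otherwise take $a_N=\varepsilon(e^T-1)$ and $t^*=0$. This proves (a).

The equality case of (11) also shows that
$$A>a^*\ \text{ and }\ J(u)-J^*\to0\quad\text{imply}\quad W\Rightarrow a^*\Gamma. \tag{12}$$

#### 5) Proof of (b)

First note that $A=\theta_\infty/n$ whenever $\theta_\infty<\infty$. For $n=0$ this follows from $T\ge\hat T$. For $n>0$ we have $T=O(\log N)$, so $T-\hat T\le\varepsilon T^2\to0$.

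Consider a forward policy with threshold $t^*$, and put $V=1+v(0)$. Since $0\le\kappa(t)-e^{-\varepsilon t}\le\varepsilon t^*$, we have
$$1/n_N\le V/N\le e^{\varepsilon Tt^*}/n_N.$$
With $s=1-e^{-\lambda/N}$, (8) gives
$$\mathbb EW=\varepsilon V(1-e^{-t^*}),\quad \operatorname{Var}W\le\frac{2V}{N}\,\mathbb EW,\quad \mathbb Ee^{-\lambda W}=\Big(1-\frac{(1-e^{-t^*})\,sV}{1+s(V-1)}\Big)^\theta. \tag{13}$$

**The case $n=\infty$.** Here $T\le2\log N$ eventually, and $A>0$ forces $\theta_\infty=\infty$. As $t^*$ runs over $[0,T]$, $\mathbb EW$ moves continuously from $0$ to $\varepsilon(e^T-1)$. Choose $t^*$ so that $\mathbb EW=a^*$.

If $t^*\le1$, then $V/N\le e^{\varepsilon T}/n_N$. If $t^*>1$, then $V/N\le2a^*/\theta$ by (13). Hence $\operatorname{Var}W\to0$ and $W\Rightarrow a^*$. Lemma 1(c) gives $J(u)-J^P\to K(a^*)$.

**The case $n<\infty$.** Suppose that forward policies satisfy $J(u)-J^*\to0$ along a subsequence. By (12), $W\Rightarrow a^*\Gamma$. This law has no atom at $0$, while $\Pr(W=0)=e^{-\theta t^*}$. Therefore $\theta t^*\to\infty$. For $\lambda>0$ we also have
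$$\liminf\frac{sV}{1+s(V-1)}\ge\frac{\lambda}{\lambda+n}.$$
If $\theta_\infty=\infty$, then $\theta(1-e^{-t^*})\to\infty$, and (13) gives $\mathbb Ee^{-\lambda W}\to0$. If $\theta_\infty<\infty$, then $t^*\to\infty$, and
$$\limsup\mathbb Ee^{-\lambda W}\le(1+\lambda A/\theta_\infty)^{-\theta_\infty}<\mathbb Ee^{-\lambda a^*\Gamma}.$$
Both conclusions contradict (12).

**The case $n=0$.** Take any forward policies. The first immigrant, if there is one, arrives at a time $t_1$ that is bounded in probability, because $\theta\ge1/\gamma$. Its family at time $T$ is geometric with mean $Ve^{-t_1}$, and $V/N\to\infty$. So every limit $W_\infty$ takes only the values $0$ and $\infty$. Lemma 1(b) gives $\limsup(J^F-J^P)\le0$, and $J^F\ge J^P$ always holds.

#### 6) Proof of (c)

Substitute $y=v(t)/N$, and write $\tilde u(y)=u_Z(t)$, with $\tilde u=0$ for $y>v(0)/N$. Put $y^*=a^*/\theta$ and $\psi=\tilde u-\mathbf 1_{[0,y^*]}$. By (12) and (7) with $s=\lambda/N$,
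$$\int_0^\infty\frac{\lambda\,\psi(y)}{1+\lambda y}\,dy\to0\qquad\text{for each }\lambda>0 .$$
We combine the cases $\lambda=1$ and $\lambda=1/2$ using
$$\frac{2+y^*}{2+y}-\frac{1+y^*}{1+y}=\frac{y-y^*}{(1+y)(2+y)} .$$
Since $\psi(y)(y-y^*)\ge0$, we obtain
$$\int_0^\infty\frac{|\psi(y)|\,|y-y^*|}{(1+y)(2+y)}\,dy\to0 .$$
As $|\psi|\le1$, it follows that $\int_0^\infty|\psi|\,dy/(1+y)\to0$.

Because $\varepsilon T\log N\to0$, the point $y^*$ corresponds to the time $t^*+o(1)$. On $[0,t^*+L]$ the variable $y$ is bounded away from $0$. There
$$|dt|=\frac{dy}{\kappa\,(y+1/N)}\le C_L\,\frac{dy}{1+y},$$
which proves (c). ∎

#### 7) Proof of Corollary 1

Pass to a subsequence with $W\Rightarrow W_\infty$, and use (10) with $\bar w=\zeta^{-1}(z)$. By Lemma 1(a), $\Pr(W_\infty\ge\bar w)\ge p$. The first line of (10) then gives $\Pr(a\Gamma\ge\bar w)\ge p$, so $a\ge\bar w/Q^{-1}(p)$. The second line, at $w=\zeta^{-1}(z')$, gives the stated bound.

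If $T-\log N\to\infty$, then $A=\infty$. The reversed policies of step 4 with $a=\bar w/Q^{-1}(p)$ attain equality. ∎

## V. Examples

We take $\beta$ constant throughout this section.

### A. The cost of having few germinators

Let $f(z)=z$ and $g(z)=k_gz^2$, and let $k_g\to\infty$, so that little visibility is tolerated. From (6),
$$k_g\Phi(x/k_g)\to x-x^2/2$$
locally uniformly, and the left side is bounded in absolute value by $x+x^2/2$. Hence, for fixed $m$,
$$k_gK(x/k_g)\to x-(1+1/\theta)\,x^2/2$$
locally uniformly. These functions are unimodal, so their maxima converge, and
$$\frac{\max K}{\max\Phi}\to\frac{m}{m+\gamma}.$$
In this limit, on the horizons of Theorem 3 with $A=\infty$, an attacker with $m$ germinators keeps the fraction $m/(m+\gamma)$ of the gain over Always Passive that is available when $m\to\infty$.

### B. Unavoidable overspread

Let $m=\gamma$, so that $Q(x)=e^{-x}$, and let $T=o(N)$. Suppose that a policy makes at least 1% of the nodes zombies with probability $0.9$. By Corollary 1, it makes more than 10% of them zombies with limiting probability at least $0.9^{11}>0.31$.

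### C. How large the network must be

Let $f(z)=z$, $g(z)=z/2$ and $\ell=2$. Then $D(x)=1+xe^{-x}/2$, which is largest at $x=1$. By Theorem 4, $J^F/J^*\to1$ exactly when $\mu\ge1-1/e$.

To indicate the scale, take the values $G=0.01$ and $\gamma=0.5$ used in [1]. The equation $\varepsilon\log N=1-1/e$ then gives $N\approx5\times10^{13}$.

## VI. Future Directions

We have not treated halting, or the borderline case $f(1)=g(1)$. Theorems 2–4 are asymptotic, and the exact optimizer for a given $N$ need not be a threshold policy.

Our policies, like those of [1], use only a clock. Germinators that count their own contacts, or observe the outbreak, might evade part of Corollary 1. Finding out how much they gain would show a defender the value of denying them that information.

## References

[1] S. Eshghi, S. Sarkar and S. S. Venkatesh, "Visibility-aware optimal contagion of malware epidemics," arXiv:1507.03528; *IEEE Trans. Automat. Control*, vol. 62, 2017.

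[2] M. H. R. Khouzani, S. Sarkar and E. Altman, "Maximum damage malware attack in mobile wireless networks," *IEEE/ACM Trans. Netw.*, vol. 20, 2012.

[3] P.-Y. Chen et al., "Decapitation via digital epidemics: A bio-inspired transmissive attack," arXiv:1603.00588.

[4] N. Haghtalab, A. Laszka, A. D. Procaccia, Y. Vorobeychik and X. Koutsoukos, "Monitoring stealthy diffusion," *Knowl. Inf. Syst.*, vol. 52, pp. 657–685, 2017.

[5] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, 1970.

[6] N. Gast, B. Gaujal and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," arXiv:1004.2342.

[7] D. Mollison, "Dependence of epidemic and population velocities on basic parameters," *Math. Biosci.*, vol. 107, 1991.

[8] A. D. Barbour and G. Reinert, "Approximating the epidemic curve," *Electron. J. Probab.*, vol. 18, no. 54, 2013.

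[9] A. D. Barbour, K. Hamza, H. Kaspi and F. C. Klebaner, "Escape from the boundary in Markov population processes," *Adv. Appl. Probab.*, vol. 47, pp. 1190–1211, 2015.

[10] S. Tavaré, "The birth process with immigration, and the genealogical structure of large populations," *J. Math. Biol.*, vol. 25, 1987.

[11] Y. Yu, "Stochastic ordering of exponential family distributions and their mixtures," *J. Appl. Probab.*, vol. 46, 2009.

[12] F. W. Steutel, *Preservation of Infinite Divisibility under Mixing and Related Topics*, Mathematical Centre Tracts 33, Amsterdam, 1970.

## Appendix A: Proof of Lemma 1

In steps 1 and 2 we assume only that $\varepsilon\to0$ and that $\varepsilon T$ is bounded, so these steps also serve in Appendix B. Then $T=O(N)$, and $\kappa$ is bounded away from $0$. Constants $C$ do not depend on $N$ or on the parameter $\delta$ below.

#### 1) The passives are nearly deterministic

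Let $M(t)=P(t)-\varepsilon\int_0^tc\,u_P$. Put $\eta=N^{-1/3}$, and let $\sigma$ be the first time that $|M|>\eta$.

The process $NM$ is a centered unit Poisson process run on a clock that stays below $\theta T=O(N)$. Doob's inequality and the Chernoff bound give
$$\Pr(\sigma\le T)\le2\exp(-N^{1/3}/C).$$
This event contributes $o(1)$ to the expected integral over $[0,T]$ of any bounded quantity.

Put $\xi=1-P-\kappa$ and $d=1-P-c$. Then $d=Z+(1-b(Z))S$ lies between $Z$ and $CZ$. Moreover,
$$c-\kappa=\xi-d,\qquad \xi(t)=-\varepsilon\int_0^tu_P\,(\xi-d)-M(t).$$
Since $Z$ is nondecreasing, Gronwall's inequality gives, for $t<\sigma$,
$$|1-P-\kappa|\le C(\varepsilon TZ+\eta),\qquad |c-\kappa|\le C(Z+\eta). \tag{14}$$
If $\varepsilon T\to0$, then $d\ge Z$ also gives $c\le\kappa+C\eta$ for $t<\sigma$ and large $N$.

#### 2) Coupling with the linear process

Couple $X$ and $Y$ so that they jump together at the smaller of their two rates. For a small fixed $\delta>0$, let $\tau$ be the first time that $Z\ge\delta$, with $\tau=T$ if there is none.

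**Lemma 2.** *With probability at least $1-C\sqrt\delta-o(1)$,*
$$|X(\tau)-Y(\tau)|\le\sqrt\delta\,\max\{X(\tau),Y(\tau)\}.$$

*Proof.* Let $i=\min\{X,Y\}$, $j=\max\{X,Y\}$ and $\rho=i/j$, with $0/0=1$. We claim that the drift of $\rho$ is at least
$$-|c-\kappa|\,\frac{\theta u_Z+X}{X+1}.$$

If $i=j$, then $\rho$ falls by $1/(X+1)$ at rate $|c-\kappa|(\theta u_Z+X)$, as claimed.

Suppose $i<j$. Let $c_i$ and $c_j$ be the coefficients ($c$ or $\kappa$) of the smaller and larger process. The ratio changes by $-\rho/(j+1)$ if only the larger jumps, by $(1-\rho)/(j+1)$ if both jump, and by $1/j$ if only the smaller jumps. Its drift is therefore at least
$$\frac{c_i(\theta u_Z+i)-\rho\,c_j(\theta u_Z+j)}{j+1}\ge(c_i-c_j)\,\frac{\theta u_Z+i}{j+1}.$$
The claim follows because $i\le X\le j$.

For small $\delta$ and large $N$, (14) shows that $c$ is bounded away from $0$ before $\tau\wedge\sigma$. The drift is thus at least $-C(Z+\eta)/(X+1)$ times the jump rate of $X$. Since $X$ leaves each state at most once,
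$$\mathbb E\big[1-\rho(\tau\wedge\sigma)\big]\le C\sum_{0\le k<\delta N}\frac{k/N+\eta}{k+1}\le C\delta+o(1).$$
Markov's inequality completes the proof. ∎

#### 3) The final state

From now on $\varepsilon T\to0$. We work on the event of Lemma 2. If $Z(T)<\delta$, then both $Z(T)$ and $\zeta(W)$ are at most $2\delta$. Otherwise
$$Z(\tau)=\delta+O(1/N),\qquad Y(\tau)/N=\zeta^{-1}(\delta)\big(1+O(\sqrt\delta)\big).$$

Fix $L$ with $\zeta(e^L\zeta^{-1}(\delta))\ge1-\delta$, and consider the interval $[\tau,(\tau+L)\wedge T]$. On it, the martingale parts of $Z$ and $Y/N$ have variance $O(1/N)$. Their drifts differ from $b(Z)Z(1-Z)$ and $Y/N$ by amounts that tend to $0$ in probability, because $\varepsilon\to0$, $\kappa\to1$ and $\mathbb EP(T)\le\varepsilon T$.

By the inequalities of Doob and Gronwall, uniformly on this interval and in probability,
$$Z(\tau+s)-\zeta(e^s\zeta^{-1}(\delta))\to0,\qquad \big(Y(\tau+s)-e^sY(\tau)\big)/N\to0 .$$
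Since $w\zeta'(w)\le1/4$, it follows that $|Z-\zeta(Y/N)|\le C\sqrt\delta$ there, outside an event of probability $o(1)$. After time $\tau+L$, both quantities stay within $C\sqrt\delta$ of $1$, by monotonicity.

Letting $\delta\to0$ shows that $Z(T)-\zeta(W)\to0$ in probability. This proves (a).

#### 4) Damage as a function of the final state

Fix $z_1\in(1/2,1)$ and put $w_1=\zeta^{-1}(z_1)$. Before $\sigma$ we have $P\le\varepsilon T+\eta$. For $1\le k<z_1N$, the rate at which $X$ leaves $k$ is then
$$k\,b(k/N)(1-k/N)\,R,\qquad R=\frac{S}{1-Z}\Big(1+\frac{\theta u_Z}{k}\Big).$$
Here $R\ge1/2$ for large $N$. For each $\delta>0$, also $R\to1$ uniformly over $k\ge\delta N$.

Let $R_k$ be the value of $R$ as $X$ leaves $k$. The compensation formula gives
$$\mathbb E\int_0^{T\wedge\sigma}h(Z)\mathbf 1_{\{Z<z_1\}}\,dt=\mathbb E\sum_{1\le k<\min\{X(T\wedge\sigma),\,z_1N\}}\frac{h(k/N)}{k\,b(k/N)(1-k/N)R_k}.$$
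By (4) and the monotonicity of $f(z)/z$, the terms with $k<\delta N$ total at most $C\int_0^\delta f(z)\,dz/z$ in absolute value. Up to $o(1)$, the remaining terms form a Riemann sum.

Let $N\to\infty$ and then $\delta\to0$. Part (a) and the substitution $z=\zeta(w)$ give
$$\mathbb E\int_0^Th(Z)\mathbf 1_{\{Z<z_1\}}\,dt\to\mathbb E\Phi(W_\infty\wedge w_1). \tag{15}$$

If $h(1)<0$ and $w_1>w_0$, removing the indicator can only lower the left side. As $w_1\to\infty$, the right side decreases to $\mathbb E\Phi(W_\infty)$. Together with (5), this proves (b) when $h(1)<0$.

#### 5) Tame policies

Constants may now depend on the bound for $\mathbb EW$. The function $y=\mathbb EY/N$ satisfies $y'=\kappa(\varepsilon u_Z+y)$, with $\kappa\ge1/2$. Therefore
$$y(t)\le Ce^{-(T-t)/2},\qquad \varepsilon\int_0^tu_Z\le2y(t).$$
By step 1, the function $x(t)=\mathbb E[Z(t)\mathbf 1_{\{t<\sigma\}}]$ satisfies
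$$x(t)\le\int_0^t(\kappa+C\eta)(\varepsilon u_Z+x).$$
Both $u_Z$ and $Z$ vanish before $T-2\log N$, and $\eta\log N\to0$. Gronwall's inequality thus gives $x\le Cy$. Since $\Pr(\sigma\le T)\le1/N$ for large $N$, we conclude that
$$\mathbb EZ(t)+\varepsilon\int_0^tu_Z\le Ce^{-(T-t)/2}. \tag{16}$$

By (16), part (a) and the monotonicity of $Z$,
$$\limsup\int_0^T\Pr(Z(t)\ge z_1)\,dt\le\int_0^\infty\min\{\Pr(W_\infty\ge w_1),\,Ce^{-s/2}\}\,ds .$$
The right side tends to $0$ as $z_1\to1$, because $\mathbb EW_\infty<\infty$. Also $|\Phi(w)|\le C(1+w)$. So (15) yields
$$\mathbb E\int_0^Th(Z)\,dt\to\mathbb E\Phi(W_\infty),$$
which completes (b).

For (c), it remains to show that the slack in (5) vanishes when $u_Z+u_P\equiv1$. Monotonicity and subadditivity give
$$f(Z+P)\ge f(Z)+f(P^\circ)-f(Z\wedge P)-f(P^\circ-P).$$
Furthermore,
$$\frac{d}{dt}\,\mathbb E(P^\circ-P)=\varepsilon\,\mathbb E(1-P^\circ-c\,u_P)\le\varepsilon\,(C\,\mathbb EZ+u_Z).$$
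By (16), both $\mathbb E(Z\wedge P)$ and $\mathbb E(P^\circ-P)$ are therefore at most $\min\{\varepsilon T,Ce^{-(T-t)/2}\}$. By Jensen's inequality, the slack is at most
$$2\int_0^\infty f\big(\min\{\varepsilon T,Ce^{-s/2}\}\big)\,ds .$$
This tends to $0$ by dominated convergence, since $\int_0^1f(z)\,dz/z<\infty$. ∎

## Appendix B: Proof of Theorem 4

#### 1) Reduction to the outbreak time

Fix a small $\delta$, and let $\tau$ be as in Lemma 2. Outside the negligible event $\{\sigma\le T\}$, (14) gives $|1-P-\kappa|\le C\delta$ on $[0,\tau]$ for large $N$. Here
$$\kappa(t)=e^{-\varepsilon t}\exp\Big(\varepsilon\int_0^t(1-u_P)\Big)\ge e^{-\varepsilon t}.$$

After $\tau$, each susceptible is infected at rate at least $b(1)\delta$. Hence
$$\mathbb E\int_\tau^TS\,dt\le\frac1{b(1)\delta},\qquad \mathbb E\big[P(T)-P(\tau)\big]\le\frac{\varepsilon}{b(1)\delta}.$$
By uniform continuity of $f$ and $g$, the integrand of (3) may therefore be replaced on $[\tau,T]$ by $f(1)-g(1-P(\tau))$, at a cost of $o(1/\varepsilon)$.

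Since $f$ and $g$ are monotone, every sequence of policies satisfies
$$\varepsilon J(u)\le\mathbb ED(\varepsilon\tau)+\omega(\delta)+o(1), \tag{17}$$
where $\omega(\delta)\to0$ as $\delta\to0$. If $\varepsilon\int_0^\tau(1-u_P)\to0$ in probability, the same estimates give
$$\varepsilon J(u)\ge\mathbb ED(\varepsilon\tau)-\omega(\delta)-o(1). \tag{18}$$
In particular, $\limsup\varepsilon J^*\le\max_{[0,\ell]}D$.

#### 2) Reversed policies

Given $x\in[0,\ell]$, take $t^*=\min\{x/\varepsilon,T\}$. Then $\tau\ge t^*$. Between $t^*$ and $\tau\wedge\sigma$, the chain $X$ leaves $k$ at rate at least $(\theta+k)/C$. The expected length of this period is at most
$$C\sum_{k<N}\frac1{\theta+k}=O\big(\log(1/\varepsilon)\big).$$
Thus $\varepsilon(\tau-t^*)\to0$ in probability. Letting $\delta\to0$ in (18) gives $\liminf\varepsilon J^R\ge D(x)$.

#### 3) Upper bound for forward policies

There is nothing to prove if $1-e^{-\ell}\le\mu$. Otherwise fix $x'<\ell$ with $1-e^{-x'}>\mu$.

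Under a forward policy, the first jumps of $X$ and $Y$ coincide. If there is no such jump, then $\tau=T$. If there is one, its time $t_1$ is bounded in probability. The family it founds in $Y$ has, at time $x'/\varepsilon$, a geometric size with mean at least
$$\exp\big((1-e^{-x'})/\varepsilon-t_1\big).$$
This mean divided by $N$ tends to infinity. So, outside an event of probability $o(1)$, either $\tau=T$ or $Y(x'/\varepsilon)>N$.

On the event of Lemma 2 we have $Y(\tau)\le3\delta N<N$. Hence, with probability at least $1-C\sqrt\delta-o(1)$, either $\tau=T$ or $\varepsilon\tau<x'$. Apply (17), let $\delta\to0$, and let $1-e^{-x'}$ decrease to $\mu$. This gives the upper bound.

#### 4) Lower bound for forward policies

Always Zombie and Always Passive attain $D(0)$ and $D(\ell)$. By continuity of $D$, it remains to attain $D(x)$ when $0<x<\ell$ and $p=1-e^{-x}<\mu$.

Take $t^*=e^{-p/\varepsilon}/\varepsilon$. Then $t^*\to0$ and $\theta t^*=Ne^{-p/\varepsilon}\to\infty$. For fixed $y\in(0,\ell)$, formula (8) with horizon $y/\varepsilon$ gives
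$$\frac{\mathbb EY(y/\varepsilon)}{N}=(1+o(1))\exp\frac{1-e^{-y}-p}{\varepsilon},\qquad \frac{\operatorname{Var}Y(y/\varepsilon)}{(\mathbb EY(y/\varepsilon))^2}\le\frac{2}{\theta(1-e^{-t^*})}\to0 .$$
So $Y(y/\varepsilon)/N$ tends in probability to $0$ for $y<x$, and to $\infty$ for $y>x$.

Work on the event of Lemma 2, discarding further events of probability $o(1)$. The bound $Y(\tau)\le3\delta N$ forces $\varepsilon\tau<y$ for any fixed $y\in(x,\ell)$. Thus $\tau<T$, and so $Y(\tau)\ge\delta N/2$. This forces $\varepsilon\tau>y$ for any fixed $y<x$. Letting $\delta\to0$ in (18) gives $\liminf\varepsilon J^F\ge D(x)$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat subsequences along which $\varepsilon T$, $\theta$, $\varepsilon\log N$ and $\varepsilon(e^T-1)$ all converge in $[0,\infty]$. As before, let $A$ be the last of these limits.

**If $\varepsilon T\to\infty$,** use $f(P^\circ)\ge f(1)P^\circ$ and $\mathbb EP^\circ(t)=1-e^{-\varepsilon t}$. They give $J^P\ge f(1)(T-1/\varepsilon)$, while $J^*\le f(1)T$. So Always Passive suffices.

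**If $\varepsilon T\to\ell\in(0,\infty)$,** apply Theorem 4, noting that $\max D\ge D(\ell)>0$.

**If $\varepsilon T\to0$ and $h(1)<0$,** apply Theorem 3(a).

**If $\varepsilon T\to0$ and $h(1)>0$,** then $h\ge0$ and $\Phi$ is increasing. We show that Always Zombie suffices.

Suppose first that $A<\infty$. Then $T\le2\log N$ eventually and $\mathbb EW\le\varepsilon(e^T-1)$, so every sequence of policies is tame. Always Zombie makes $W$ stochastically largest. By Lemma 1(b) and (c), its damage is $J^*-o(1)$.

Now suppose that $A=\infty$, so that $T'=T-\log(1/\varepsilon)\to\infty$. Then
$$J^P\le Tf(\varepsilon T)=o(T').$$
Indeed, $T\le2T'$ when $T\ge2\log(1/\varepsilon)$, and otherwise $Tf(\varepsilon T)\to0$ by (4).

Fix $z_1\in(1/2,1)$. Under any policy $\mathbb EZ(t)\le\varepsilon e^t$, so the expected time spent with $Z\ge z_1$ is at most $T'+O(1)$. By (5) and (15),
$$J^*\le T'\max_{[z_1,1]}h+o(T').$$
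Under Always Zombie, continued beyond $T$ if necessary, the expected time to reach $z_1$ is
$$\sum_{0\le k<z_1N}\frac1{b(k/N)(1-k/N)(\theta+k)}\le\log(1/\varepsilon)+O(1).$$
Its damage is therefore at least $T'\min_{[z_1,1]}h-O(1)$. Letting $z_1\to1$ shows that this damage and $J^*$ both equal $(h(1)+o(1))\,T'$. ∎
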